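# Tangent Excess and the Local Rate of Convexified Models at Regular KKT Points: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convexifying the components of a nonconvex program separately adds curvature along tangent directions. Akoa proved a sharp lower bound on the relative size $\kappa$ of this excess. He converted it into a bound on the local factor $\kappa/(1+\kappa)$ of the model solution map. The conversion assumes smooth models that match values and gradients, a positive semidefinite excess, and a Karush–Kuhn–Tucker (KKT) point with independent active gradients, strict complementarity and second-order sufficiency. We prove the bound, its attainment and the rate theorem under the original hypotheses. The bound is a one-line computation, which we retain. The simplification lies in the other two parts. Attainment is checked on an instance whose Hessians are multiples of the identity. The rate follows from the implicit function theorem, one Cauchy–Schwarz estimate and one eigenvector. The proof uses no block triangularization, matrix square root or existence theorem for adapted norms. It also gives an explicit norm in which the derivative of the map has operator norm exactly $\kappa/(1+\kappa)$.

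**Keywords:** nonconvex QCQP, difference of convex programming, tangent excess, proximal step, local convergence rate

**MSC Classification:** 90C26, 90C30, 65K05

## 1 Introduction

A convex upper model of a negatively curved function must add curvature to it. In a constrained problem, the added curvature is weighted by the multipliers, and its tangent part slows the iteration that repeatedly solves the model problem. Akoa [1] quantified this cost for quadratically constrained quadratic programs (QCQPs) and for general $C^2$ problems.

Consider a KKT point whose Lagrangian Hessian $H$ is positive definite on the active tangent space. Let the components have Hessians $Q_i$, Lagrangian weights $w_i\ge0$ and positive semidefinite corrections. Let $\kappa$ be the largest tangent ratio of the weighted correction to $H$. For a nonzero tangent vector $v$, the main result of [1] reads

$$
\kappa\ \ge\ \omega(v):=\frac{\sum_i w_i[-v^TQ_iv]_+}{v^THv},
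\qquad
\rho=\frac{\kappa}{1+\kappa}\ \ge\ \frac{\omega(v)}{1+\omega(v)}.
$$

The sum runs over the convexified components, and $\rho$ is the spectral radius of the linearized model solution map. The first statement, with its attainment by QCQPs, is [1, Theorem 2.1]. The second rests on [1, Theorem 5.3]. It also requires independent active gradients, strict complementarity and smooth models matching values and gradients.

We prove both theorems in full. The inequality $\kappa\ge\omega(v)$ is immediate from its hypotheses, and we claim no simplification of that step. Most of the work in [1] lies in the rate theorem. There, separate arguments give nonsingularity of the KKT matrix, the spectrum of the derivative, a contracting norm and the zero-excess criterion. Here they are replaced by the single estimate (9) and one eigenvector. The global convergence of the filter algorithm and the normal-correction criterion in [1] are separate results and are not treated.

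Local rate formulas of this kind predate [1], which credits Hunter and Lange [5] for majorization–minimization and Messerer, Baumgärtner and Diehl [6] for sequential convex programming. Applying the implicit function theorem to the active KKT equations is classical [4], and we follow [1] in that step. Our estimate is the contraction argument for the resolvent of a strongly monotone operator, as in Rockafellar [8]. Bredies, Chenchene, Lorenz and Naldi [2] develop that argument in the seminorm of a semidefinite preconditioner. Proximal interpretations of difference-of-convex iterations are also known [3, 7]. Our contribution is to apply the argument in the seminorm of the excess, and to complete this seminorm to a norm that realizes the exact factor. The proofs invoke no result from these papers.

## 2 Convexified components and their tangent excess

Consider

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i=1,\dots,\ell),\qquad h_j(x)=0\ \ (j=1,\dots,p),
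\tag{1}
$$

with $C^2$ functions and Lagrangian $L=f+\lambda^Tg+\nu^Th$. Bounds count as inequalities. We write $[t]_+=\max\{t,0\}$. Distances and unsubscripted norms are Euclidean.

### 2.1 Relative tangent curvature

Fix a KKT point $(x_*,\lambda_*,\nu_*)$ with active set $\mathcal A=\{i:g_i(x_*)=0\}$. The rows of the matrix $A$ are the gradients at $x_*$ of the active inequalities and of the equalities. Put

$$
V=\ker A,\qquad H=\nabla^2_{xx}L(x_*,\lambda_*,\nu_*).
$$

Throughout, we assume the second-order condition

$$
z^THz>0\qquad(0\ne z\in V).
\tag{2}
$$

Set $q_0=f$, $w_0=1$, $q_i=g_i$, $w_i=\lambda_{i,*}$ and $Q_i=\nabla^2q_i(x_*)$. Given symmetric corrections $M_i$ for $i\in\mathcal A_0:=\{0\}\cup\mathcal A$, define

$$
E=\sum_{i\in\mathcal A_0}w_iM_i,\qquad
\kappa=\max_{0\ne z\in V}\frac{z^TEz}{z^THz},
\tag{3}
$$

with $\kappa=0$ if $V=\{0\}$.

To match the notation of [1], let the columns of $Z$ be an orthonormal basis of $V$, and put $H_T=Z^THZ$ and $E_T=Z^TEZ$. For $V\neq\{0\}$, the substitution $z=ZH_T^{-1/2}a$ gives the equivalent definition $\kappa=\lambda_{\max}(H_T^{-1/2}E_TH_T^{-1/2})$. Only (3) is used below.

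### 2.2 The lower bound and its attainment

**Theorem 2.1 (Forced tangent excess; [1, Theorem 2.1])** *Assume (2). Let $M_i\succeq0$ for all $i\in\mathcal A_0$, and let $Q_i+M_i\succeq0$ for all $i$ in a subset $\mathcal C\subseteq\mathcal A_0$. Then every nonzero $v\in V$ satisfies*

$$
\kappa\ \ge\ \omega(v):=\frac{\sum_{i\in\mathcal C}w_i[-v^TQ_iv]_+}{v^THv}.
\tag{4}
$$

*Hence $\kappa>0$ if $w_i>0$ and $v^TQ_iv<0$ for some $i\in\mathcal C$ and $v\in V$. For each $k>0$ and $n\ge2$, there are a QCQP in $\mathbb R^n$ and such corrections with $\dim V=n-1$ and $\kappa=\omega(v)=k$ for all nonzero $v\in V$.*

*Proof* Each number $v^TM_iv$ is nonnegative, and for $i\in\mathcal C$ it is also at least $-v^TQ_iv$. Thus, as in [1],

$$
\kappa\,v^THv\ \ge\ \sum_{i\in\mathcal A_0}w_i\,v^TM_iv\ \ge\ \sum_{i\in\mathcal C}w_i[-v^TQ_iv]_+ .
$$

For attainment, take

$$
\min_x\ \tfrac{1+k}{2}\|x\|^2-x_1\quad\text{subject to}\quad\tfrac12\big(1-\|x\|^2\big)\le0,
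\tag{5}
$$

with $M_0=0$, $M_1=I$ and $\mathcal C=\{0,1\}$. Since $L(x,k)=\frac12\|x-e_1\|^2+\frac{k-1}{2}$ and the constraint vanishes at $e_1$, this point is a KKT point with multiplier $k$. Now $H=I$, $E=kI$, $Q_0\succ0$ and $Q_1=-I$, so both sides of (4) equal $k$ on $V=e_1^\perp$. □

The constraint gradient at $e_1$ is nonzero and its multiplier is positive. Moreover, $e_1$ is the unique global minimizer, because $f\ge L(\cdot,k)$ on the feasible set, with equality at $e_1$. Up to scaling and an additive constant, the case $n=2$, $k=9$ is the circular exclusion example of [1, Section 6.2].

## 3 Local analysis

### 3.1 The rate for smooth models

For $i=0,\dots,\ell$, let $m_i(y;x)$ be a model of $q_i$, defined near $(x_*,x_*)$. We require $m_i$ and $\nabla_ym_i$ to be $C^1$ in $(y,x)$, with

$$
m_i(x;x)=q_i(x),\qquad\nabla_ym_i(x;x)=\nabla q_i(x)
\tag{6}
$$

for $x$ near $x_*$. The model problem at $x$ is

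$$
\min_y\ m_0(y;x)\quad\text{subject to}\quad m_i(y;x)\le0\ \ (i=1,\dots,\ell),\qquad h(y)=0.
\tag{7}
$$

In this section the corrections in (3) are $M_i=\nabla^2_{yy}m_i(x_*;x_*)-Q_i$. They need not be individually positive semidefinite. When $E\succeq0$, we use the seminorm $|u|_E=(u^TEu)^{1/2}$.

**Theorem 3.1 (Exact local factor)** *Let the models be as above. Suppose that (2) holds, the rows of $A$ are independent, $\lambda_{i,*}>0$ for $i\in\mathcal A$, and $E\succeq0$. Put $r=\kappa/(1+\kappa)$.*

*(a) For $x$ near $x_*$, problem (7) has exactly one KKT triple near $(x_*,\lambda_*,\nu_*)$ with active set $\mathcal A$. Its primal part $\mathcal T(x)$ is $C^1$, satisfies $\mathcal T(x_*)=x_*$, and has derivative*

$$
P:=D\mathcal T(x_*)=Z(H_T+E_T)^{-1}Z^TE,
$$

*which is read as zero if $V=\{0\}$.*

*(b) The function $N(u)=|u|_E+\operatorname{dist}(u,\operatorname{range}P)$ is a norm on $\mathbb R^n$. The spectral radius and the induced operator norm satisfy $\rho(P)=\|P\|_N=r$.*

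*(c) For every $\theta\in(r,1)$, the map $\mathcal T$ sends each sufficiently small closed $N$-ball about $x_*$ into itself. On this ball it is a contraction in the norm $N$ with constant at most $\theta$.*

*(d) We have $P=0$ if and only if $E_T=0$. The iteration $x\mapsto\mathcal T(x)$ is then locally Q-superlinear. It is Q-quadratic if, in addition, the active model KKT equations have a locally Lipschitz derivative. This holds for $C^{2,1}$ original functions and jointly $C^{2,1}$ models.*

This is [1, Theorem 5.3], with the addition of the explicit norm and the equality $\|P\|_N=r$.

*Proof* **The estimate.** For $u\in\mathbb R^n$, consider the linear system

$$
K\begin{bmatrix}z\\ \eta\end{bmatrix}=\begin{bmatrix}Eu\\0\end{bmatrix},
\qquad
K=\begin{bmatrix}H+E&A^T\\A&0\end{bmatrix}.
\tag{8}
$$

Any solution has $z\in V$. Multiply the first row by $z^T$ and apply the Cauchy–Schwarz inequality for the semidefinite form $E$:

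$$
z^THz+|z|_E^2=z^TEu\le|z|_E\,|u|_E .
\tag{9}
$$

If $|z|_E=0$, then (9) and (2) give $z=0$. Also, $|z|_E^2\le\kappa\,z^THz$ by (3), so multiplying (9) by $\kappa\ge0$ gives $(1+\kappa)|z|_E^2\le\kappa|z|_E|u|_E$. Every solution of (8) therefore satisfies

$$
|z|_E\le r\,|u|_E,\qquad\text{and}\qquad|z|_E=0\ \Longrightarrow\ z=0.
\tag{10}
$$

**(a)** For $u=0$, (10) gives $z=0$. Then $A^T\eta=0$, so $\eta=0$. Hence $K$ is nonsingular.

With $\xi=(\lambda_{\mathcal A},\nu)$, the active KKT equations of (7) are

$$
F(y,\xi;x):=\begin{bmatrix}
\nabla_ym_0(y;x)+\sum_{i\in\mathcal A}\lambda_i\nabla_ym_i(y;x)+\sum_j\nu_j\nabla h_j(y)\\
(m_i(y;x))_{i\in\mathcal A}\\
h(y)
\end{bmatrix}=0.
$$

The map $F$ is $C^1$. At $(x_*,\xi_*;x_*)$ it vanishes and $D_{(y,\xi)}F=K$. The implicit function theorem gives a locally unique $C^1$ solution $(\mathcal T(x),\xi(x))$ through $(x_*,\xi_*)$. By continuity, the multipliers indexed by $\mathcal A$ stay positive and the other inequalities stay strict. With zero multipliers for the latter, this solution is the stated KKT triple.

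By (6), $F(x,\xi_*;x)$ is the active KKT residual of the original problem (1). Differentiating at $x_*$ gives $D_yF+D_xF=\left[\begin{smallmatrix}H\\A\end{smallmatrix}\right]$, so $D_xF=-\left[\begin{smallmatrix}E\\0\end{smallmatrix}\right]$. Implicit differentiation now shows that $Pu$ is the component $z$ of the solution of (8). Writing $z=Za$ and multiplying the first row by $Z^T$ gives $(H_T+E_T)a=Z^TEu$. Since $H_T+E_T\succ0$, the formula for $P$ follows.

**(b)** The function $N$ is a sum of two seminorms. If $N(z)=0$, then $z=Pu$ for some $u$ and $|z|_E=0$, so $z=0$ by (10). Thus $N$ is a norm. Again by (10),

$$
N(Pu)=|Pu|_E\le r\,|u|_E\le r\,N(u).
$$

Hence $\rho(P)\le\|P\|_N\le r$, which settles the case $V=\{0\}$.

Otherwise, let $v$ attain the maximum in (3). The form $z^T(\kappa H-E)z$ is nonnegative on $V$ and vanishes at $v$, so its gradient at $v$ lies in $V^\perp=\operatorname{range}A^T$. Therefore

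$$
(H+E)(rv)-Ev=\frac{(\kappa H-E)v}{1+\kappa}\in\operatorname{range}A^T .
$$

This says that $z=rv$ solves (8) for $u=v$ and a suitable $\eta$. Thus $Pv=rv$ and $\rho(P)\ge r$.

**(c)** By (b) and continuity, $\|D\mathcal T(x)\|_N\le\theta$ on every sufficiently small closed $N$-ball about $x_*$. The mean value inequality makes $\mathcal T$ Lipschitz there with constant $\theta$. The centre is fixed, so the ball is mapped into itself.

**(d)** By (b), $P=0$ exactly when $\kappa=0$. Since $E\succeq0$, this means $E_T=0$. In that case differentiability gives $\mathcal T(x)-x_*=o(\|x-x_*\|)$.

If $DF$ is locally Lipschitz, so is the implicit derivative $-(D_{(y,\xi)}F)^{-1}D_xF$ along the $C^1$ solution. Then $\|D\mathcal T(x)\|=O(\|x-x_*\|)$, and the mean value inequality gives $\mathcal T(x)-x_*=O(\|x-x_*\|^2)$. Finally, the entries of $DF$ are affine in $\xi$, with first and second derivatives of the $m_i$ and $h_j$ as coefficients. The $C^{2,1}$ assumptions therefore suffice. □

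The choice of seminorm has a simple explanation. System (8) is the optimality condition for

$$
Pu=\operatorname*{argmin}_{z\in V}\ \big\{z^THz+|z-u|_E^2\big\}.
$$

The linearized iteration is thus a proximal step in $|\cdot|_E$. For $\kappa>0$, definition (3) says that $z^THz\ge\kappa^{-1}|z|_E^2$ on $V$. The usual proximal factor for this modulus is $1/(1+\kappa^{-1})=r$.

### 3.2 The rate forced by convexification

**Corollary 3.2 (A sharp lower bound on the local factor)** *Under the hypotheses of Theorem 3.1, suppose that $M_i\succeq0$ for $i\in\mathcal A_0$ and $Q_i+M_i\succeq0$ for $i\in\mathcal C\subseteq\mathcal A_0$. Then every nonzero $v\in V$ satisfies*

$$
\rho\big(D\mathcal T(x_*)\big)\ \ge\ \frac{\omega(v)}{1+\omega(v)}.
$$

*For every prescribed factor in $(0,1)$, equality holds for some QCQP and some convex quadratic upper models.*

*Proof* The function $t/(1+t)$ increases on $[0,\infty)$, so (4) and Theorem 3.1(b) give the inequality. For equality, use (5) with the models $m_i(y;x)=q_i(y)+\frac12(y-x)^TM_i(y-x)$. All hypotheses hold, and both sides equal $k/(1+k)$. □

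As in [1], this bound concerns the slowest direction of the linearized map. It is not a lower bound for every trajectory.

## 4 Discussion and conclusion

The proof shares two steps with [1]: the summation that gives (4), and the implicit differentiation of the active KKT equations. Table 1 lists the steps that differ.

**Table 1** Steps replaced in the proofs of [1, Theorems 2.1 and 5.3].

| Conclusion | Argument in [1] | Argument here |
|---|---|---|
| Attainment | Reduced Hessians of a two-parameter example | $H=I$ and $E=kI$ |
| Nonsingular KKT matrix | Separate null-vector argument | Case $u=0$ of (10) |
| Spectral factor | Tangent–normal block form, similarity through $H_T^{-1/2}$, and mapping of eigenvalues | (10) and one eigenvector |
| Contracting norm | Existence of a norm adapted to the spectral radius and the chosen constant | The explicit norm $N$, for all constants |
| $P=0$ if and only if $E_T=0$ | One argument for each implication | Case $r=0$ of Theorem 3.1(b) |

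At a regular KKT point with positive semidefinite excess, solvability of the linearized model problem, the upper bound on its factor and the contracting norm all follow from (9). The tangent direction that defines $\kappa$ is an eigenvector attaining that factor. No hypothesis has been added to either theorem.
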